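# Pseudorandom Permutations from Reversible Causal Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with slow sensors may be unable to learn the causal laws of its environment, since a computation can take place between two observations. We ask how much can be hidden when the environment *(i)* is reversible, so that nothing is ever erased, and *(ii)* applies the same local laws at every step, while the agent may set and observe every fluent.

We show that everything can be hidden. Assuming the hardness of Learning with Errors, there are reversible domains with laws of order 2 and fan-in 3 whose $t$-step map is a strong pseudorandom permutation of the entire state space. Under the subexponential form of the assumption, polylogarithmically many steps suffice. Equivalently, we obtain a provably secure block cipher whose rounds have constant depth and are all identical.

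The order and fan-in are optimal. We also show that two sensors with coprime delays allow every reversible domain of bounded fan-in to be identified exactly.

## 1 Introduction

Michael [2011] studied when an agent can learn causal laws from pairs consisting of an initial state and the state $t$ steps later. Laws of bounded order are learnable when $t=1$. For larger $t$ they are not, under cryptographic assumptions, because the unobserved states can simulate a circuit [Michael, 2007]. His positive results for slow sensors therefore rest on conditions that stop intermediate states from concealing a computation.

Concealment is easy for an environment that starts computing when the agent looks away, and discards its intermediate values before the agent looks again. One might hope that learning becomes possible once these abilities are removed. We remove them through three premises:

**(R1)** Change is reversible. Every observed state determines all the unobserved states before it.

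**(R2)** The same laws apply at every step, and each fluent interacts with a bounded number of others. There is no external clock.

**(R3)** The agent sets and observes every fluent. No counter or workspace is beyond its reach, and it may even run the environment backwards.

Our main result is that such an environment can be indistinguishable from one that maps initial states to resulting states by a uniformly random permutation. The agent cannot even tell that there are laws to be learned. We then show that this is impossible for any simpler laws, and that a second sensor with a coprime delay defeats it.

## 2 A Framework for Reversible Change

We use the framework of Michael [2011]. A ***state*** assigns a truth-value to each of finitely many ***fluents***. A ***causal law*** "$S$ `causes` $Y$" has ***order*** $|S|$, and makes the literal $Y$ true at the next step whenever all literals in $S$ hold. Fluents on which no law acts keep their values. A ***domain*** is a finite set of laws.

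Our domains never trigger a literal together with its negation, so each defines a ***step map*** $F$ on states. A domain is ***reversible*** if $F$ is a bijection. It has ***fan-in*** $k$ if each output bit of $F$ depends on at most $k$ input bits, and ***fan-out*** $k$ if each input bit affects at most $k$ output bits.

**Example 1 (Railway Switch)** *Let the next value of $Y$ be that of the literal $B$ if the switch $A$ is on, and that of the literal $B'$ otherwise. Four laws of order 2 express this: $\{A,B\}$ and $\{\overline A,B'\}$ each cause $Y$, while $\{A,\overline B\}$ and $\{\overline A,\overline{B'}\}$ each cause $\overline Y$. Taking $B'=\overline B$ gives an exclusive-or. Hence every output of a NOT, controlled-NOT (CNOT), or controlled-swap gate is described by at most four laws of order at most 2, even if some inputs and outputs are negated.*

## 3 Learning Guarantees and Lawlessness

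A sensor with ***delay*** $t$ returns pairs $\langle x,F^t(x)\rangle$. In ***passive*** sensing, $x$ comes from a fixed distribution. With ***unrestricted fixing***, the agent may prescribe any fluents of $x$. Sensing is ***uniform*** if the fluents not prescribed are uniformly random.

A learner runs in polynomial time and, with probability $2/3$, must return an efficiently evaluable hypothesis that passes a test. In ***strong generation***, the hypothesis must compute $F^t(x)$ on a fresh $x$ with any requested error $\varepsilon$, and time polynomial in $1/\varepsilon$ is allowed. In ***weak recognition***, it need only tell $F^t(x)$ from a decoy with inverse-polynomial advantage. We shall rule out even less than this.

**Definition 1 (Lawlessness)** *A distribution over reversible domains is **lawless at delay** $t$ if $F^t$ is a strong pseudorandom permutation. That is, polynomial-size circuits that adaptively query $F^t$ and $F^{-t}$ have negligible advantage in distinguishing them from a uniformly random permutation of the states and its inverse.*

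Pseudorandom permutations imply one-way functions, so some assumption is needed. We use Learning with Errors [Regev, 2009] with a subexponential modulus.

The ***LWE assumption*** is that the following holds for some $0<\delta<1$ and all moduli $q\le 2^{d^\delta}$. Let $A$ be a uniform matrix over $\mathbb Z_q$ with $d$ rows and polynomially many columns, let $s\in\mathbb Z_q^d$ be uniform, and let $e$ have independent discrete Gaussian entries of parameter $d$. Then polynomial-size circuits distinguish $(A,sA+e)$ from uniform with negligible advantage. The ***subexponential LWE assumption*** bounds the advantage of circuits of size $2^{d^\delta}$ by $2^{-d^\delta}$, for large $d$.

We also use the ***leftover hash lemma*** [Dodis *et al.*, 2008] in this form. Let $g_1,\dots,g_m$ be independent uniform elements of a finite abelian group $\Gamma$. Independently, let $K\in\{0,1\}^m$ be uniform, and let $\eta$ be a function of $K$ with at most $2^\ell$ values. If $m\ge \ell+\log|\Gamma|+2\lambda$, then $\sum_jK_jg_j$ is $2^{-\lambda}$-close to uniform, jointly with $\eta$ and the $g_j$. Logarithms are to base 2.

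## 4 Unlearnability of Reversible Domains

**Theorem 1 (Lawless Reversible Domains)** *Assume LWE, fix $\varepsilon>0$, and let $n^\varepsilon\le t\le n^{1-\varepsilon}$. For large $n$, one can sample in polynomial time from a distribution over reversible domains that is lawless at delay $t$. The domains have a common number of fluents between $n$ and $2n$, fan-in and fan-out 3, and at most four laws per fluent, each of order at most 2.*

*Under subexponential LWE there is a constant $\alpha$ such that the same holds whenever $\log^\alpha n\le t\le n/\log^\alpha n$.*

The delay is optimal up to the exponent $\alpha$. With fan-out 3, flipping one fluent changes at most $3^t$ fluents after $t$ steps, so lawlessness requires $t=\Omega(\log n)$.

**Corollary 2 (Non-Learnability with a Common Delay)** *Under either assumption, let $t$ lie in the corresponding range. Reversible domains of order 2 and fan-in 3 are not learnable by weak recognition from sensors whose delays are polynomially bounded multiples of $t$, even with uniform sensing, uniform decoys, and unrestricted fixing.*

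**Proof:** An oracle for $F^t$ simulates all these sensors. Run the learner, and estimate the success rate of its hypothesis on polynomially many fresh tests. If the oracle is a random permutation, the walk from each fresh initial state avoids all previously seen states, except with negligible probability. Its endpoint is then statistically indistinguishable from a decoy, and the estimate concentrates at $1/2$. A successful learner would therefore contradict Theorem 1. □

To see the difficulty in proving the theorem, lay out a reversible circuit for a cipher along a circular pipeline, one gate per stage. An observation then interrupts the circuit at every gate at once. The permutations seen at adjacent stages are conjugate by a single gate, which the agent can guess and test. The circuit is thus recovered one gate at a time.

We instead make all gates public, and apply the whole secret in a single step, as a translation in an abelian group. Although the agent sees every stage, it will face only two secret permutations, and these will be jointly pseudorandom. Finally, we connect the pipelines so that they scramble one another.

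Throughout, $\lambda$ is a small power of $n$ under LWE, and $\lambda=\lceil\log^2n\rceil$ under subexponential LWE. "Efficient" and "negligible" refer to $n$. Maps compose from right to left.

### A Secret that is Applied in One Step

Set
$$d_0=\lceil(2\lambda)^{1/\delta}\rceil,\qquad q_0=2^{2\lambda},\qquad \ell=2\lambda d_0+\lambda,\qquad d=\lceil(2\ell^2)^{1/\delta}\rceil .$$
Multiply the successive odd primes modulo which 2 has order at least $\lambda$, until the product $q$ reaches $2^{\ell^2}$. Every skipped odd prime divides $\prod_{1\le i<\lambda}(2^i-1)$, so fewer than $\lambda^2$ are skipped. Hence the prime factors of $q$ are polynomial in $\lambda$, and $q\le2^{2\ell^2}$. The assumption thus applies to both $(d_0,q_0)$ and $(d,q)$. Set $\mu=d\lceil\log q\rceil$ and $m=\mu^4$.

For a prime $p\mid q$, a ***ring*** is a string of $p$ bits, viewed as an element of
$$\mathbb F_2[X]/(X^p-1)\;\cong\;\mathbb F_2\times\mathbb F_2[X]/(1+X+\dots+X^{p-1}).$$
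It is ***regular*** if its second component is a unit. The irreducible factors of $1+\dots+X^{p-1}$ have degree at least $\lambda$, so at most a $p2^{-\lambda}$ fraction of rings are irregular.

Regular rings form an abelian group, in which first components are added and second components are multiplied. Each translation in this group extends to an invertible $\mathbb F_2$-affine map on all $p$-bit strings. Cyclic rotation by one place is the translation by $(0,X)$.

The ***shape*** of a ring is its lexicographically least rotation. Its ***offset*** is the least number of rotations that take the shape to the ring. A regular ring is non-constant and $p$ is prime, so rotating it preserves the shape and adds 1 modulo $p$ to the offset.

A ***dial*** consists of one ring for each prime $p\mid q$. Its ***reading*** is the integer in $[0,q)$ congruent to each ring's offset modulo that ring's length. To ***tick*** a dial is to rotate all its rings by one place. If they are regular, this adds 1 modulo $q$ to the reading, without any carries.

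A ***half*** consists of $m$ dials and a $\lambda$-bit ***word***. A ***register*** consists of two halves, and we write $w$ for its number of bits. Its $2m$ dials form its ***body***. Let $\Gamma$ be the group of halves with all rings regular, written additively, with words combined by exclusive-or.

The secret is a uniform $K\in\{0,1\}^m$. Let $\kappa\in\Gamma$ be the translation that ticks dial $j$ exactly when $K_j=1$, and let $T$ apply $\kappa$ to both halves of a register. Note that $T$ only permutes bit positions, and does not touch the words.

For a half $a$, let $z(a)$ be the row vector of its readings. Let $v(a)$ be the integer column vector that lists the bits of its word and shapes, and the base-$2^\lambda$ digits of its readings. The map $v$ is injective.

Call $a$ ***safe*** if $a\in\Gamma$ and no reading equals $q-1$ or has last digit $0$ or $2^\lambda-1$. Readings of a uniform element of $\Gamma$ are uniform, so all but a $\mathrm{poly}(\lambda)2^{-\lambda}$ fraction of halves are safe. For safe $a$,
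$$z(a\pm\kappa)=z(a)\pm K,\qquad v(a\pm\kappa)=v(a)\pm v_K, \tag{1}$$
where $v_K$ holds $K$ in the last-digit positions and is zero elsewhere.

### Public Functions with Pseudorandom Shifts

The ***public parameters*** are chosen uniformly and independently:

- a matrix $H$ over $\mathbb Z_{q_0}$ with $d_0$ rows, and one column for each entry of $v(a)$;
- matrices $C\in\mathbb Z_q^{m\times\mu}$ and $A_0,A_1\in\mathbb Z_q^{d\times\mu}$;
- elements $\gamma_1,\dots,\gamma_w\in\Gamma$.

All distinguishers below receive them. Let $B_b\in\{0,1\}^{\mu\times\mu}$ hold the binary expansions of the columns of $A_b$, so that $A_b=GB_b$ for a fixed matrix $G$. For $x\in\{0,1\}^\ell$, put $B(x)=B_{x_1}\cdots B_{x_\ell}$. For $y\in\mathbb Z_q^\mu$, let $\mathrm{top}(y)$ be 1 if its first coordinate, taken in $[0,q)$, exceeds $q/2$, and 0 otherwise.

For $1\le i\le8$ and $1\le j\le w$, encode $(i,j,Hv(a)\bmod q_0)$ as a string $x_{ij}(a)\in\{0,1\}^\ell$, and define
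$$r_{ij}(a)=\mathrm{top}\big(z(a)\,C\,B(x_{ij}(a))\big),\qquad h_i(a)=\sum_{j=1}^w r_{ij}(a)\,\gamma_j .$$
Let $\sigma_i=1$ for $i\le4$, and $\sigma_i=-1$ for $i\ge5$.

The rounded matrix product comes from the key-homomorphic functions of Boneh *et al.* [2013] and Banerjee and Peikert [2014]. The hash is that of Ajtai [1996]. Feeding a hash of the key back into the input follows Bellare and Cash [2010].

**Lemma 3 (Pseudorandom Shifts)** *The eight functions $a\mapsto h_i(a+\sigma_i\kappa)$ are indistinguishable from independent random functions into $\Gamma$, by efficient algorithms that query only safe halves.*

**Proof:** Assume that no query is repeated.

*Collisions.* Distinct halves with equal hashes $Hv(a)$ yield a nonzero integer vector $u$, with entries of magnitude below $2^\lambda$, such that $Hu=0$ modulo $q_0$. If $y=sH+e$ is an LWE sample, then $yu=eu$ has magnitude at most $\mathrm{poly}(\lambda)2^\lambda<q_0/4$, except with negligible probability. If $y$ is uniform, then $yu$ is uniform over a subgroup containing $q_0/2$, and has magnitude at least $q_0/4$ with probability at least $1/2$. So collisions are hard to find.

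*Isolating the secret.* Put $\eta=Hv_K$ and $s=KC$. By (1), bit $j$ of the query $(i,a)$ is
$$\mathrm{top}\big(z(a)CB(x)+\sigma_i\,sB(x)\big),\quad\text{where } x=(i,j,Hv(a)+\sigma_i\eta). \tag{2}$$
The oracle thus depends on $K$ only through $\eta$ and $s$. Since $\eta$ takes at most $2^\ell$ values, the leftover hash lemma lets us replace $s$ by an independent uniform vector in $\mathbb Z_q^\mu$.

*Adding noise.* Write $s=s'G+s''$ with $s',s''$ independent and uniform. For error vectors $e_0,e_1$ we have
$$sB_b+e_b=(s'A_b+e_b)+s''B_b\qquad(b=0,1),$$
so these two vectors are jointly pseudorandom by LWE.

Define a binary tree with root $s$ by $s_{xb}=s_xB_b+e_{xb}$, sampling independent errors when first needed. As in [Goldreich *et al.*, 1986], go through the visited nodes level by level, replacing the two children of one node at a time by uniform vectors. There are polynomially many replacements, so the leaves $s_x$ are indistinguishable from independent uniform vectors.

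Except with negligible probability, all sampled errors have magnitude at most $d^2$. In that case each coordinate of $s_x-sB(x)$ has magnitude at most
$$\Delta=\ell d^2\mu^\ell=2^{O(\ell\log\lambda)}\le2^{-\lambda}q .$$

*Rounding.* Consider (2) with $sB(x)$ replaced, first by the leaf $s_x$, and then by an independent uniform vector for each $x$. Call a run *bad* if two distinct queried halves have equal hashes, or if some argument of $\mathrm{top}$ has first coordinate within $\Delta$ of $0$ or $q/2$ modulo $q$.

In the uniform experiment, hash collisions have negligible probability. Until one occurs, all strings $x$ are distinct, so the arguments of $\mathrm{top}$ are independent and uniform. Thus bad runs have negligible probability, and the bits are statistically close to independent fair bits.

A reduction that knows $\eta$ can detect bad runs, so they also have negligible probability in the experiment with leaves. Outside bad runs and large errors, that experiment gives exactly the answers (2). Finally, $w\ge\log|\Gamma|+2\lambda$, so the leftover hash lemma turns fair bits into nearly uniform elements of $\Gamma$. □

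A four-round ***Feistel map*** with round functions $f_1,\dots,f_4$ sends a register $(a_0,a_1)$ to $(a_4,a_5)$, where $a_{i+1}$ is $a_{i-1}$ translated by $f_i(a_i)$. Let $P_1$ use $h_1,\dots,h_4$, and let $P_2$ use $h_5,\dots,h_8$. These are public permutations of $\{0,1\}^w$, and they preserve $\Gamma^2$. Define
$$E_{\rm in}=T\,P_2\,T^{-1}P_1,\qquad E_{\rm out}=P_2\,T^{-1}P_1\,T .$$

Call a register $y$ ***admissible*** if both halves of each of $y$, $P_1(y)$ and $P_2^{-1}(y)$ are safe. This can be tested efficiently from the public parameters, and fails for at most a $\mathrm{poly}(\lambda)2^{-\lambda}$ fraction of registers.

**Lemma 4 (Two Conjugate Ciphers)** *The pair $(E_{\rm in},E_{\rm out})$ is indistinguishable from two independent random permutations of $\{0,1\}^w$, by efficient algorithms whose forward and inverse queries are all admissible.*

**Proof:** Put $\pi_1=T^{-1}P_1T$ and $\pi_2=TP_2T^{-1}$, so that $E_{\rm out}=P_2\pi_1$ and $E_{\rm in}=\pi_2P_1$. An admissible query becomes a query with safe halves to $\pi_1^{\pm1}$ or $\pi_2^{\pm1}$.

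Because $\Gamma$ is abelian, the translations cancel everywhere except inside the round functions. On $\Gamma^2$, therefore, $\pi_1$ and $\pi_2$ are Feistel maps with the round functions of Lemma 3. Evaluate them in this form, halting if a round input is unsafe. By that lemma, we may take the round functions to be random.

We now follow the argument of Luby and Rackoff [1988], for each map in turn, while keeping track of safety. Suppose that $Q$ distinct input-output pairs are obtained, and reveal $f_1,f_4$ afterwards. These determine $a_2=a_0+f_1(a_1)$ and $a_3=a_5-f_4(a_4)$ for each pair. Call the outcome *good* if the $a_2$ are distinct, the $a_3$ are distinct, and all $a_1,\dots,a_4$ are safe.

If the answers come from a random permutation of $\Gamma^2$, with $f_1,f_4$ independent of it, the outcome is good except with negligible probability. Indeed, the answers are nearly uniform, each $a_2$ and $a_3$ is uniform, and each possible collision has probability at most $1/|\Gamma|$.

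For a Feistel map, a good outcome prescribes $f_2$ and $f_3$ at $Q$ points each, an event of probability $|\Gamma|^{-2Q}$. This is at least $1-Q^2/|\Gamma|^2$ times the probability of the same pairs under a random permutation. So the two experiments are statistically close, and halting has negligible probability.

Composing with $P_1$ or $P_2$ preserves uniformity over the permutations of $\Gamma^2$. Since $\Gamma^2$ contains all but a negligible fraction of registers, the lemma follows. □

### Computing without Workspace of One's Own

By Premise *(R3)*, no wire can be assumed to start at zero. We borrow wires instead, using the techniques of Ben-Or and Cleve [1992] and Buhrman *et al.* [2014].

**Lemma 5 (In-Place Circuits)** *From the public parameters one can construct, in time $\mathrm{poly}(\lambda)$, circuits for $P_1$ and $P_2$ on exactly $w$ wires, made of NOT, CNOT and controlled-swap gates.*

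**Proof:** We may use Toffoli gates $y\mathrel{\oplus}=bb'$, since each is a controlled swap between two CNOTs. A circuit computes a Boolean function *cleanly* if it XORs the value into a target wire and restores all other wires, whatever they held.

*Formulas.* Negations of cleanly computed functions are immediate. Given clean circuits for $f$ and $g$, borrow a wire $b$ and perform
$$y\mathrel{\oplus}=bg;\qquad b\mathrel{\oplus}=f;\qquad y\mathrel{\oplus}=bg;\qquad b\mathrel{\oplus}=f .$$
This computes $fg$ cleanly. The instruction $y\mathrel{\oplus}=bg$ is obtained in the same way, from a second borrowed wire, two Toffoli gates, and two calls to $g$. A conjunction thus costs six calls. Hence a formula of depth $O(\log\lambda)$ over cleanly computed functions can be computed cleanly, with polynomial overhead and $O(\log\lambda)$ further borrowed wires.

Comparison, iterated addition, multiplication, and reduction modulo a fixed integer have efficiently constructible formulas of logarithmic depth. So the bits of $x=x_{ij}(a)$ have such formulas in $a$. Likewise, $r_{ij}(a)$ has one in $a$ and the bits of the integer matrix $B(x)$.

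*The matrix product.* The entries of $B(x)$ are at most $\mu^\ell<2^\mu$. Borrow three $\mu\times\mu$ matrices $W_1,W_2,W_3$ over $\mathbb Z_{2^\mu}$. We can add $W_2B_{x_k}$, or the identity $I$, to $W_1$ in place. To do so, process each entry from its most significant bit down, XORing each bit with a logarithmic-depth function of the lower bits, of $W_2$, and of $x_k$. The same holds with the matrices in any roles, and reversing a circuit subtracts.

Next, $W_1\mathrel{+}=W_2UV$ is achieved by
$$W_3\mathrel{+}=W_2U;\qquad W_1\mathrel{+}=W_3V;\qquad W_3\mathrel{-}=W_2U;\qquad W_1\mathrel{-}=W_3V .$$
Balanced recursion gives $W_1\mathrel{+}=W_2B(x)$ in $O(\ell^2)$ basic additions. The sequence
$$W_1\mathrel{-}=W_2B(x);\qquad W_2\mathrel{+}=I;\qquad W_1\mathrel{+}=W_2B(x);\qquad W_2\mathrel{-}=I$$
then adds $B(x)$ to $W_1$. Running it, copying out one bit, and undoing it computes any bit of $W_1+B(x)$ cleanly. Subtracting $W_1$ is a formula of logarithmic depth. So the bits of $B(x)$, and hence $r_{ij}(a)$, are computed cleanly with $O(\mu^3)$ borrowed wires.

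*A Feistel round.* For each $j$ we must translate one half by $\gamma_j$ if $r_{ij}(a)=1$, where $a$ is the other half. The translation is invertible and affine, so it is a product of polynomially many NOT and CNOT gates. Control each of them on $r_{ij}(a)$, as above. A gate touches at most two wires of its half, and that half has more than $\mu^4$ wires, so the rest supply all the borrowed ones. □

### The Domain

Let the circuit for $P_1$ have $D-1$ gates, and that for $P_2$ have $L-D-1$ gates. Set
$$R=L^2+3(L+1)\lceil\log 2n\rceil .$$
We require $t\ge3R$ and $tw\le n$. Since $w$ and $L$ are bounded by fixed polynomials in $\lambda$, both requirements hold in the ranges of Theorem 1, when $\lambda$ is a small enough power of $n$ or $\alpha$ is large enough, respectively.

A ***section*** is a row of $L$ or $L+1$ registers, at positions $1,2,\dots$. At each step, the content of every position except the last moves to the next position and undergoes one operation. Along the section, these operations are: the gates of $P_1$, then $T^{-1}$, then the gates of $P_2$, and, in a long section, the identity. Positions $1,\dots,D$, which precede $T^{-1}$, are ***inside***. The others are ***outside***.

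Every integer that is at least $L^2$ is a sum of copies of $L$ and $L+1$. We can therefore arrange sections of both lengths in a ***loop*** with exactly $t$ positions. Take $\lceil n/(tw)\rceil$ loops. Their bits are the fluents, and number between $n$ and $2n$.

Number all the sections $0,\dots,N-1$, and let $L_\beta$ be the length of section $\beta$. Choose the numbering so that $L_0=L$ and $L_{N-1}=L+1$. The content of the last position of section $\beta$ moves as follows:

- its body undergoes $T$ and enters position 1 of the next section of the same loop;
- its word $b\in\{0,1\}$ becomes word $\lfloor(2\beta+b)/N\rfloor$ of position 1 of section $(2\beta+b)\bmod N$.

The words thus follow a generalized de Bruijn graph. Every slot is filled exactly once, so we have defined a bijection $F_0$. Choose a uniform secret state $M$, and set
$$F(x)=M\oplus F_0(x\oplus M).$$
In one step, each register undergoes either a single gate or a rewiring. By Example 1, $F$ is the step map of a domain with the order, fan-in, fan-out and size claimed in Theorem 1.

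To analyze $F^t$, consider the directed multigraph with nodes $(\beta,\tau)$, for $0\le\beta<N$ and $\tau\in\mathbb Z$. We call $\tau$ the ***level***. Node $(\beta,\tau)$ sends one body edge and two word edges to level $\tau+L_\beta$, following the rules above.

The ***network*** consists of the nodes at levels $1,\dots,t$. Its ***input edges*** enter from lower levels, its ***output edges*** leave to higher levels, and its other edges are ***internal***. A shift by $t$ levels identifies input edges with output edges. Assigning a permutation of registers to every node defines a bijection $\mathrm{Net}$ from input values to output values.

**Lemma 6 (Unrolling)** *We have $F_0^t=\Psi^{-1}\circ\mathrm{Net}\circ\Psi$, where each node applies $E_{\rm in}$ or $E_{\rm out}$ according to a fixed public pattern. The bijection $\Psi$ acts on each register separately, and both it and its inverse are efficiently computable from the public parameters.*

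**Proof:** Let $(\beta,\tau)$ represent the passage through section $\beta$ that is at position 1 at time $\tau-D$. At time 0, the inside positions hold levels $1,\dots,D$, and the outside positions of section $\beta$ hold levels $D+1-L_\beta,\dots,0$.

Let $\Psi$ run each inside register back to position 1, and each outside register forward to the last position of its section. This involves only public gates. It gives the values entering the former nodes, and those leaving the latter, and all these values lie on input edges.

Conversely, take an input edge from $(\beta,\tau)$ to level $\tau+L_\beta$. Exactly one of $\tau+L_\beta\le D$ and $\tau\ge D+1-L_\beta$ holds. So $\Psi$ gives each input edge exactly one value. At time $t$ it does the same for the output edges.

It remains to account for $T$, which acts along body edges. These edges form disjoint paths, each tracing one body around its loop. If that body is inside at time 0, label every edge of its path by the value *after* $T$. Otherwise use the value *before* $T$. Words need no convention, since $T$ does not affect them.

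With these labels, a node on a path of the first kind applies $TP_2T^{-1}P_1=E_{\rm in}$, and any other node applies $P_2T^{-1}P_1T=E_{\rm out}$. The labels agree with $\Psi$ at time 0 by definition. They also agree at time $t$, because a loop has $t$ positions and every body is then back where it began. □

### From Registers to the Entire State

The network uses the same two permutations at all its nodes. We show that this repetition cannot be exploited.

**Lemma 7 (Global Mixing)** *Fix the public parameters, replace $E_{\rm in},E_{\rm out}$ by independent random permutations, and let $M$ be uniform. An algorithm making $Q$ queries to*
$$x\mapsto M\oplus\Psi^{-1}\big(\mathrm{Net}(\Psi(x\oplus M))\big)$$
*and its inverse distinguishes this map from a random permutation with advantage at most $\mathrm{poly}(n,Q)2^{-\lambda}$. The same bound holds for the probability that some node has an inadmissible input or output.*

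**Proof:** First, every node has a directed path to every node at least $R$ levels above it. Indeed, $k$ word edges lead from section $\beta$ to any section $2^k\beta+i\bmod N$ with $0\le i<2^k$. So $3\lceil\log2n\rceil$ edges lead from any section to any other by way of sections $0$ and $N-1$. At least $L^2$ levels remain to be covered. The word edges from each of those two sections to itself, which span $L$ and $L+1$ levels, cover them exactly.

Put $\theta=R+L+1$, so that $t\ge2\theta+L+1$. Assume that the algorithm never makes a query whose answer follows from a pair it already holds.

*An auxiliary game.* Give each node its own table of input-output pairs. On a forward query, process the nodes by increasing level. A node at level at most $\theta$ whose input is in its table reuses that entry. Every other node draws a uniform output and records the pair. Inverse queries are symmetric: only nodes above level $t-\theta$ may reuse entries, and all others draw uniform inputs.

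Every value on the far boundary is drawn afresh, so each answer is uniform and independent of everything before it. We may therefore sample in advance, independently of $M$, one answer per query and one candidate value per internal edge and query. If the $i$-th query produces the pair $(x_i,y_i)$, its boundary values are $\Psi(x_i\oplus M)$ and $\Psi(y_i\oplus M)$. The transcript is independent of $M$ and of the candidates, and is within $Q^22^{-n}$ of that of a random permutation.

*Three unlikely events.* Consider the following:

*(i)* a value drawn for an edge equals one that the edge carried in an earlier query;

*(ii)* two different nodes have the same input, or the same output, in the same or different queries;

*(iii)* some node has an inadmissible input or output.

Every edge carries at least $\lambda$ bits, so each drawn value causes *(i)* with probability at most $Q2^{-\lambda}$. For the other events, fix the transcript.

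Equal inputs at different nodes require equal values on two different body edges, each an input edge or an internal edge. Each edge has at most $Q$ possible values. A possible value for one edge and a possible value for the other are independent and uniform. When both are input edges, this holds because they come from different registers, which use disjoint parts of $M$. So the probability is at most $Q^22^{-\lambda}$ per pair of nodes. Outputs are treated alike.

In a given query, a node's input or output combines boundary values of that query with candidates for at most three internal edges. There are at most $Q^3$ combinations, and each is a uniform register. A union bound now shows that the three events have total probability $\mathrm{poly}(n,Q)2^{-\lambda}$.

*Draws respect the tables.* We claim that, unless *(i)* occurs, a node that draws never has its argument in its table. By symmetry, consider a forward query. The claim holds by definition up to level $\theta$.

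Take an internal edge from a node $u$ to a node $u'$ at level at most $t-\theta$. Whenever an entry is recorded at $u$, its value on this edge has just been drawn: by $u$ in a forward query, or by $u'$ in an inverse query. In the absence of *(i)*, the value on the edge therefore determines the entry used at $u$.

Now suppose that a node at a level in $(\theta,\theta+L+1]$ receives the same input as in an earlier query. Its level is at most $t-\theta$. Applying the previous paragraph repeatedly, the two queries use the same entries at all its ancestors. These include all nodes at levels up to $L+1$, and hence all nodes with an input edge. So the two queries have the same initial state, which we excluded.

A node at a still higher level receives its body from a node above level $\theta$. That body has just been drawn, and so is new. This proves the claim.

*Coupling.* Sample the two random permutations lazily, with one shared table each, redrawing any value that is already in use. Couple their first draws with those of the game. In the absence of *(i)* and *(ii)*, the claim shows that a lookup in a shared table succeeds exactly when the game reuses an entry, and no redraw is needed. The two processes then assign the same values to all edges, which gives both bounds. □

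**Proof of Theorem 1:** It remains to show lawlessness. Given a distinguisher for $F^t$, build one for Lemma 4. It samples $M$, and answers queries by evaluating the map of Lemma 7 with its two oracles. It halts if it is about to make an inadmissible query.

With random permutations as oracles, Lemma 7 shows that halting has negligible probability, and that the answers are statistically close to those of a random permutation. By Lemma 4, the halting and acceptance probabilities change negligibly when the oracles are $E_{\rm in},E_{\rm out}$. In that case, by Lemma 6, all answers given are exactly those of $F^t$ and $F^{-t}$. □

## 5 Learnability of Reversible Domains

### Simpler Laws are Learnable at Every Delay

Neither the order nor the fan-in in Theorem 1 can be lowered.

**Theorem 8 (Passive Learning of Simple Reversible Domains)** *Reversible domains of order at most 1, and reversible domains of fan-in 2, are learnable by strong generation with affine hypotheses, from passive sensing, at every delay and under every distribution.*

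**Proof:** Each output bit of a bijection is balanced, meaning true on exactly half of the states. Balanced functions of two variables are affine, so $F$ is affine when the fan-in is 2.

For order at most 1, consider a fluent $Y$. A law with an empty condition would make its next value constant. If some law causes $Y$ and another causes $\overline Y$, their conditions must be complementary literals. This holds for every such pair of laws, so the next value of $Y$ is a literal. If no law causes $\overline Y$, the next value is at least the current one, and balance forces equality. The remaining case is symmetric. Again $F$ is affine.

Hence $F^t$ is affine over $\mathbb F_2$. With $n$ fluents there are $2^{n^2+n}$ affine maps. By a union bound, with probability $2/3$ every one consistent with $O(n^2/\varepsilon)$ sensed pairs has error at most $\varepsilon$. Gaussian elimination finds such a map. □

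### A Second Sensor as a Remedy for Slow Sensing

The common divisor in Corollary 2 is essential. The next argument adapts the slide attack of Biryukov and Wagner [1999].

**Theorem 9 (Active Learning with Two Delays)** *Fix constants $k$ and $g$. Suppose that an agent has unrestricted fixing, and two sensors with known delays $a,b$ such that $\gcd(a,b)=g$. For every reversible domain with $n$ fluents and fan-in $k$, it can identify $F^g$ exactly, with probability $2/3$, in time polynomial in $n$, $a$ and $b$. It can then generate the results at both delays without error.*

**Proof:** Choose $0\le i<b$ and $1\le j\le a$ with $jb-ia=g$. From a uniform state $x$, obtain $y=F^{ia}(x)$ by repeated use of the first sensor, and $F^{jb}(x)=F^g(y)$ by repeated use of the second. By reversibility, $y$ is uniform.

Each bit of $F^g$ depends on at most $k^g$ fluents. There are polynomially many such functions, and any two of them differ on at least a $2^{-2k^g}$ fraction of states. Hence $O(\log n)$ pairs $\langle y,F^g(y)\rangle$ eliminate all wrong candidates for all bits, with the required probability. □

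Thus, for the very domains of Theorem 1, sensors with delays $t$ and $t+1$ reveal the step map completely, while sensors with delays $t$ and $2t$ reveal nothing.

## 6 Conclusions

We have shown that reversibility, locality, unchanging laws, and complete control of the state do not, even together, let a slow observer detect any structure. Earlier work gives up at least one of our premises, or asks for less than lawlessness.

Michael [2007] obtains unlearnability with laws of order 2 by simulating circuits in hidden states, without requiring reversibility or pseudorandomness of the whole state. Qiu *et al.* [2024] prove hardness of learning networked dynamical systems from snapshots under $\mathrm{NP}\ne\mathrm{RP}$. Their result concerns finding a system from a given class, whereas Corollary 2 excludes every efficient hypothesis.

Pseudorandom permutations were implemented by reversible circuits by Cleve [1990] and by He and O'Donnell [2024]. Schuster *et al.* [2025] use borrowed workspace to obtain ancilla-free pseudorandom unitaries of polylogarithmic depth. In these works, and in the random circuits of Gowers [1996], the gates change from one step to the next, contrary to Premise *(R2)*. Applebaum *et al.* [2010] obtain pseudorandomness from cellular automata, but from a secret initial state, contrary to Premise *(R3)*. To our knowledge, Theorem 1 gives the first pseudorandom permutation from a standard assumption that iterates one fixed round of constant locality.

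Cui *et al.* [2025] show that time-independent Hamiltonians of constant locality never generate pseudorandom unitaries, because energy is conserved, and they recover pseudorandomness with superlogarithmic locality. Our result shows that there is no such obstruction for classical reversible dynamics in discrete time.

Conjugating a public permutation by a secret translation is a form of the cipher of Even and Mansour [1997], whose usual analyses treat the permutation or its round functions as random oracles [Gentry and Ramzan, 2004]. Lemma 4 proves what we need for explicit permutations, at the price of excluding a negligible set of queries.

Several questions remain open. Our domain is built for a chosen delay, and we do not know whether a single distribution can be lawless at each sufficiently large delay separately. We have not settled the case of two sensors whose delays have a greatest common divisor between constant and polylogarithmic. It would also be of interest to base Theorem 1 on one-way functions alone, to place the fluents on a line with nearest-neighbor laws, and to find its analogue for periodically driven quantum systems.
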